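# Overlap Splitting: What a single random mask is worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised methods can learn to inpaint from images that are all observed through the same mask, provided that the image distribution is invariant to shifts. We ask how many measurements this costs, and answer exactly for random masks. One mask that keeps each pixel with probability $p$ suffices to match supervised learning at sampling density $q$, for every bounded invariant distribution, if $q$ is below

$$q^*(p)=\frac{1+p-\sqrt{(1-p)(1+3p)}}{2},$$

and does not suffice if $q$ is above it. Equivariant splitting reaches this threshold when its splits are the overlaps of the mask with its own shifts. Above the threshold every method fails, even with unlimited data. The hardest distributions use pixels of very high precision, so we also study quantized images. For column masks the obstruction persists on binary images: without ground truth, losing 1% of the columns is, in the worst case, as hard as losing 10% with it. For pixel masks and $b$-bit images, a penalized loss approximately matches densities $q\ll p^{3/2}/b$, whereas $q^*(p)\sim p^2$.

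## 1 Introduction

Inpainting is the linear inverse problem

$$y=Ax=x_S, \tag{1}$$

where $x$ is an image with $n$ pixels and $A$ keeps the pixels in a known set $S$, called the mask. With ground-truth images one can learn the minimum mean squared error (MMSE) estimator. Without them, splitting losses learn the MMSE estimator for a subset of the measurements, as long as the mask varies enough between images.

Often the mask is fixed by the hardware. Equivariant splitting (ES), due to Sechaud et al. (2025), treats this case using invariance: if shifted images are equally likely, one mask gives access to all of its translates. Its guarantees require certain matrices $Q_{A_1}$ or $\bar Q_A$ to be invertible, and this depends on how the measurements are split. For a random mask with large uniform splits, the setting of their inpainting experiment, neither matrix is invertible.

This raises a quantitative question. *With the best choice of splits, how much supervised performance can one random mask guarantee, and could any other method guarantee more?*

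We show that a mask of density $p$ is worth a supervised mask of density $q^*(p)$, the smaller root of

$$q(1-q)=p(p-q). \tag{2}$$

For example, 30% of the pixels without ground truth are worth 7.3% with it.

This paper makes three contributions:

1. We give a splitting distribution with which ES reaches $q^*(p)$, and prove that no self-supervised method exceeds it.
2. We give a penalized loss that does better on quantized images, and a binary distribution on which it succeeds while ES has a useless minimizer for every choice of splits.
3. We prove a lower bound for binary images with column masks, which is tight to first order when few columns are missing.

## 2 Related work

**Measurement splitting** Predicting one part of the measurements from another was used for MRI by Yaman et al. (2020), and analyzed for varying masks by Millard and Chiew (2023) and Daras et al. (2023). Sechaud et al. (2025) extend this analysis to one operator and a group. Walder et al. (2025, 2026) recover the conditional mean from an invariant sampling set together with a supervision set whose transforms cover the domain. These results concern particular losses. They do not determine what can be learned from a single random mask. See Tachella and Davies (2026) for a survey.

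**Invariance and identifiability** Learning beyond the nullspace through invariance goes back to Chen et al. (2021). Tachella et al. (2023) identify low-dimensional invariant models from almost every operator, a guarantee that does not cover the finitely many masks. They also note that general distributions are not identifiable, and Zhong et al. (2026) give a parity example for masks. Non-identifiability alone does not rule out good reconstruction. Our lower bounds concern the reconstruction error, for distributions that are fixed before the mask is drawn and are easy for supervised learning.

**Stochastic domination** The number $q^*(p)$ is the largest density of an independent sequence dominated by the products of neighbouring Bernoulli variables. Sequential coupling and thinning are standard in such problems (Liggett et al., 1997), and Liggett and Steif (2006) show that long runs of zeros determine the critical density for downward FKG measures. We prove the case we need directly and claim no priority for it.

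**Secret sharing and local decoding** Our hard distributions adapt the secret sharing scheme of Ito et al. (1987). The analysis of our penalized loss uses random subsampling and a Cauchy–Schwarz step, both familiar from lower bounds for locally decodable codes (Katz and Trevisan, 2000; Alrabiah et al., 2023).

## 3 Background

Pixels are indexed by $\mathcal G=\mathbb Z_N^2$, with $n=N^2$, and shifts act by $(T_gx)_j=x_{j+g}$. We identify a masking operator with the set it samples, so that $AT_g$ is $S+g$. We write $S\sim\mathrm{Ber}(p)$ if $S$ contains each pixel independently with probability $p\in(0,1)$.

**Assumption 1.** *The image distribution $\mu$ is supported on $[-1,1]^{\mathcal G}$ and is invariant to shifts. The mask $S\sim\mathrm{Ber}(p)$ is drawn once, after $\mu$ is fixed.*

### 3.1 Self-supervised learners

A *learner* receives $S$ and the law of $x_S$, and returns a reconstruction function $x_S\mapsto\hat x$. It may be randomized, so every method trained on finitely many measurements is a learner. Its risk is the error per missing pixel,

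$$\mathcal R_p(\mu)=\frac1{(1-p)n}\,\mathbb E\sum_{j\notin S}(\hat x_j-x_j)^2. \tag{3}$$

Filling the missing pixels with zeros has risk at most $1$.

Let $\mathcal E(B)=\mathbb E(x_0-\mathbb E[x_0\mid x_B])^2$. This lies in $[0,1]$ and does not increase when $B$ grows. The risk of the supervised MMSE estimator at density $q$ is

$$\mathrm{mmse}_\mu(q)=\mathbb E_{B\sim\mathrm{Ber}(q)}\,\mathcal E(B\setminus\{0\}).$$

### 3.2 Equivariant splitting

Let $P(\cdot\mid S)$ be a distribution on subsets of $S$, called splits. The expected ES loss of a reconstruction function $f(x_B,B)$ is

$$\mathcal L_{\rm ES}(f)=\frac1n\sum_{g\in\mathcal G}\mathbb E_{B\sim P(\cdot\mid S+g)}\sum_{j\in S+g}\mathbb E_x\big(f_j(x_B,B)-x_j\big)^2. \tag{4}$$

By invariance, it depends on $\mu$ only through the law of $x_S$. It is a weighted sum of separate least-squares problems. Hence, as in Sechaud et al. (2025), its global minimizers are exactly the functions satisfying

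$$f_j(x_B,B)=\mathbb E[x_j\mid x_B]\ \text{ a.s. whenever } j\in S+g \text{ and } P(B\mid S+g)>0\text{ for some }g. \tag{5}$$

Their matrix $Q_B$ is diagonal, with entries $\mathbb P(j\in S+g\mid B)$, and $\bar Q$ is its average over the splits of $S$.

Two distinct translates of a random mask share $(p^2+o(1))n$ pixels, uniformly over pairs and with high probability. A split that keeps a fixed fraction $s>p$ of $S$ therefore lies in no other translate. Both matrices then have rank $|S|$, and (5) says nothing about the missing pixels. The inpainting experiment of Sechaud et al. has $p=0.3$ and $s=0.8$.

## 4 Method

We compare learners with supervised learning in the following sense.

**Definition 1.** *Density $p$ matches density $q$ if there are learners, one for each $N$, such that*

$$\limsup_{N\to\infty}\ \sup_\mu\ \big[\mathcal R_p(\mu)-\mathrm{mmse}_\mu(q)\big]\le0.$$

Section 4.1 presents the splits, Section 4.2 shows that they cannot be improved, and Section 4.3 treats quantized images. The proofs are in Appendix B.

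### 4.1 Proposed splits

Let $\Gamma$ be the set of shifts of order $N$. *Overlap splitting* draws $g$ uniformly from $\Gamma$ and uses the split

$$O_g=S\cap(S+g).$$

This set is also a split of $S+g$, obtained with the shift $-g$. By (5), every minimizer $f$ of the ES loss predicts each pixel of $S+g$ optimally from $x_{O_g}$. At test time, for $j\notin S$, we set

$$\hat x_j=\text{average of }f_j(x_{O_g},O_g)\text{ over the }g\in\Gamma\text{ with }j\in S+g, \tag{6}$$

or $\hat x_j=0$ if there is no such $g$. With high probability this is the weighted average of Sechaud et al., whose weights are explicit here (Appendix A).

**Theorem 1.** *Let $N\ge9$ and $\eta=4\ln N/N$. Under Assumption 1, for any choice of global minimizer of the ES loss with overlap splits, the reconstruction (6) satisfies*

$$\mathcal R_p(\mu)\le\mathrm{mmse}_\mu\big((1-\eta)q^*(p)\big)+\frac3{\sqrt{pn}}.$$

An overlap has density $p^2$, but $q^*(p)<p^2$. The reason is that each missing pixel removes two pixels from the overlap, so its holes are clustered.

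### 4.2 Optimality

A learner could do much more than (6). It could choose shifts adapted to the mask, train on its own reconstructions, or fit a full generative model. None of this improves the threshold.

**Theorem 2.** *Let $q^*(p)<q<1$. There are $c>0$ and $N_0$, depending only on $p$ and $q$, with the following property. For every $N\ge N_0$ and every learner, there is a finitely supported distribution $\mu$ satisfying Assumption 1 with*

$$\mathrm{mmse}_\mu(q)\le e^{-cn}\qquad\text{and}\qquad\mathcal R_p(\mu)\ge c.$$

*If $N$ is a prime or a power of two, then moreover $\mathcal R_p(\mu)\ge1-e^{-cn}$.*

In the last case the learner is essentially no better than zero-filling. Yet, for $q<p$, supervised learning is essentially exact from fewer pixels. Together, the two theorems answer our question.

**Corollary 1.** *Density $p$ matches every $q<q^*(p)$ and no $q>q^*(p)$.*

### 4.3 A penalized loss for quantized images

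The distributions in Theorem 2 store exponentially many digits in each noiseless pixel. Assumption 1 allows this, as does the noiseless theory of ES. We now show that low precision can be exploited, with a different loss.

Suppose the pixels lie in a known set $\Sigma\subset[-1,1]$ with at most $2^b$ elements, where $b\ge1$. For $q<p$, let $\rho=(p-q)/(1-q)$. The mask is distributed as $B\cup V$, where $B\sim\mathrm{Ber}(q)$ and $V\sim\mathrm{Ber}(\rho)$ are independent. The learner draws $(B,V)$ once from its conditional law given $S$. It returns $\hat f(x_B)$, where $\hat f:\Sigma^B\to[-1,1]^{\mathcal G}$ minimizes

$$\mathcal L_{\rm PEN}(f)=\frac1n\mathbb E_x\Big[\|f(x_B)\|^2-\frac2\rho\sum_{j\in V}f_j(x_B)x_j\Big]+2\,\mathrm{pen}(f), \tag{7}$$

$$\mathrm{pen}(f)=\max_{z\in\Sigma^{\mathcal G}}\Big|\frac1{n^2}\sum_{g,j\in\mathcal G}\Big(\frac{\mathbf 1\{j\in V\}}\rho-1\Big)f_j\big((T_gz)_B\big)\,z_{j+g}\Big|.$$

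The first term uses only measured pixels. The penalty uses no data: it measures how far the pixels of $V$ can misrepresent the whole image, on average over the shifts of a worst-case image.

**Theorem 3.** *Let $1/n\le q\le p/2$ and $p\le1/2$. Under Assumption 1, for images with values in $\Sigma$, the penalized learner satisfies*

$$\mathcal R_p(\mu)\le\mathrm{mmse}_\mu(q)+C\Big(\frac{bq}{p^{3/2}}\Big)^{1/4},$$

*where $C$ is an absolute constant.*

For fixed $b$ and small $p$, the excess risk is small at densities far above $q^*(p)$. No choice of splits gives this guarantee for the ES loss.

**Proposition 1.** *Fix $p\le1/4$. For all large $N$ there is an invariant distribution on $\{\pm1\}^{\mathcal G}$ such that:*

1. *With probability tending to $1$ over $S$, there is an equivariant reconstructor that minimizes (4) for every splitting distribution, and that returns $0$ outside $S$ for every split of $S$. Its squared error on each missing pixel is $1$.*
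2. *The penalized learner with $q=p^{1.9}$ has risk at most $C'p^{0.1}\ln(1/p)$, where $C'$ is an absolute constant.*

## 5 Application to push-broom imaging

A push-broom scanner records long strips, and a dead detector removes a whole column. Sechaud et al. (2025) also test ES on such masks. We consider $M\times N$ images whose distribution is invariant to horizontal and vertical cyclic shifts. Masks, including the supervised ones, now keep whole columns independently. Risks are still errors per missing pixel.

A column holds many bits even when each pixel holds one, so the lower bound no longer needs high precision.

**Theorem 4.** *For column masks:*

1. *Overlap splitting with horizontal shifts matches every $q<q^*(p)$, uniformly in $M$.*
2. *Let $1-\sqrt{1-p}<q<1$. There are $a$ and $N_0$ such that, for every $N\ge N_0$, every $M\ge N^a$ and every learner, some invariant distribution on $\{\pm1\}^{M\times N}$ satisfies*

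$$\mathrm{mmse}_\mu(q)\le1/N\qquad\text{and}\qquad\mathcal R_p(\mu)\ge1-1/N.$$

Write $t=1-p$ for the fraction of missing columns. Then $1-q^*(p)\le\sqrt t+t/2$. On binary strips of polynomial length, losing a fraction $t$ without ground truth is therefore equivalent, in the worst case, to losing between $\sqrt t$ and $\sqrt t+t/2$ with it.

**Table 1: Supervised density that one mask is worth.** The second row is the exact threshold for real-valued images. The threshold for binary push-broom images lies between the last two rows.

| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Overlap density $p^2$ | 0.010 | 0.090 | 0.250 | 0.490 | 0.810 | 0.980 |
| $q^*(p)$ | 0.009 | 0.073 | 0.191 | 0.368 | 0.646 | 0.895 |
| $1-\sqrt{1-p}$ | 0.051 | 0.163 | 0.293 | 0.452 | 0.684 | 0.900 |

## 6 Conclusion

We have determined what shift invariance alone guarantees from one random mask. Equivariant splitting attains the best possible threshold once its splits are the overlaps of the mask. Guarantees beyond that threshold need further properties of the images, and quantization is one such property.

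Our results concern population losses, noiseless measurements and worst-case distributions. We do not address sample size or computation, and the constant in Theorem 3 is large. For pixel masks at a fixed bit depth, the exact threshold remains open.

## A Details about the method

Suppose the sets $(S+h)\cap(S+h')$ are distinct for distinct unordered pairs $h\ne h'$. Then $O_g$ arises only as a split of $S$ or of $S+g$, with equal probabilities, so

$$Q_{O_g}=\tfrac12\,\mathrm{diag}(\mathbf 1_S+\mathbf 1_{S+g}).$$

If also every pixel lies in some $S+g$ with $g\in\Gamma$, then $\bar Q$ is invertible. On the missing pixels, the estimator $\mathbb E_B[\bar Q^{-1}Q_Bf(x_B,B)]$ of Sechaud et al. (2025, Proposition 1) is then exactly (6).

The covering condition fails with probability at most $n(1-p)^{|\Gamma|}$. For distinctness, take two pairs $\{h,h'\}$ and $\{k,k'\}$ with $k\notin\{h,h'\}$. A pixel $j$ separates their overlaps if $j-h,j-h'\in S$ and $j-k\notin S$. One can choose at least $n/7$ pixels for which these triples are disjoint. Distinctness therefore fails with probability at most $n^4(1-p^2(1-p))^{n/7}$.

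## B Proofs

We use three standard facts (Boucheron et al., 2013). Here the $\varepsilon_j$ are independent uniform signs.

- **Bounded differences.** If a function of $n$ independent variables changes by at most $c/n$ when one variable changes, then each one-sided deviation of size $\gamma$ from its mean has probability at most $e^{-2\gamma^2n/c^2}$.
- **Symmetrization.** For independent $\xi_j$ and a fixed finite set of vectors $a$, we have $\mathbb E\max_a|\sum_j(\xi_j-\mathbb E\xi_j)a_j|\le2\,\mathbb E\max_a|\sum_j\varepsilon_j\xi_ja_j|$.
- **Maximal inequality.** For a finite set $\mathcal T\subset[-1,1]^d$, we have $\mathbb E\max_{t\in\mathcal T}\sum_j\varepsilon_jt_j\le\sqrt{2d\ln|\mathcal T|}$.

We first prove three lemmas, and then the results in the order in which they were stated.

### B.1 Lemmas

**Lemma 1.** *Let $s_0,\dots,s_r$ be independent Bernoulli$(p)$ variables. Using additional randomness, one can construct independent Bernoulli$(q^*(p))$ variables $\zeta_1,\dots,\zeta_r$ with $\zeta_k\le s_{k-1}s_k$.*

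*Proof.* Write $q=q^*(p)$. The polynomial $q^2-(1+p)q+p^2$ is positive at $0$ and negative at $p$, so $0<q<p$. By (2),

$$\frac qp=\frac{p-q}{1-q}\le p.$$

We construct $\zeta_k$ from $s_0,\dots,s_k$ and auxiliary randomness, while maintaining

$$\pi_k:=\mathbb P(s_k=1\mid\zeta_1,\dots,\zeta_k)\ge q/p.$$

This holds for $\pi_0=p$. Let $U_k$ be a fresh uniform variable on $[0,1]$, and set

$$\zeta_k=s_{k-1}s_k\,\mathbf 1\{U_k\le q/(p\pi_{k-1})\}.$$

The threshold is at most $1$, and $s_k$ is independent of the past. Hence $\mathbb P(\zeta_k=1\mid\zeta_1,\dots,\zeta_{k-1})=q$. If $\zeta_k=1$, then $\pi_k=1$. If $\zeta_k=0$, then $\pi_k=(p-q)/(1-q)=q/p$. ∎

**The parity construction.** Let $\mathcal G$ be any finite abelian group of sites, $H$ a subgroup, and $\Delta_1,\dots,\Delta_K$ subsets of $\mathcal G$. Given $\theta\in\{\pm1\}^K$, draw signs $w_{k,g}$ uniformly subject to

$$\prod_{g\in\mathcal G}w_{k,g}=\theta_k\qquad(k=1,\dots,K).$$

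Give site $j$ a record and a sign:

$$v_j=(w_{k,j-d})_{k\le K,\ d\in\Delta_k},\qquad\sigma_j=\prod_{(k,g):\ j+H\subseteq\Delta_k+g}w_{k,g}.$$

Thus $w_{k,g}$ is recorded exactly at the sites of $\Delta_k+g$. The sign $\sigma_j$ is a function of $v_j$, and this function does not depend on $j$. For every $\theta$, the law of $(v_j)_j$ is invariant to shifts.

**Lemma 2.**

1. *Suppose that, for each $k$, the set $\{g:(\Delta_k+g)\cap B=\emptyset\}$ lies in one coset of $H$. Then $\theta$ and $v_B$ determine every $\sigma_j$. If $H=\{0\}$, they determine all of $w$.*
2. *Let $\theta$ be uniform. Fix $S$ and $j$ such that $j+H\subseteq\Delta_k$ and $\Delta_k\cap S=\emptyset$ for some $k$. Then $\sigma_j$ is a uniform sign, independent of the pair formed by $v_S$ and the law of $v_S$ given $\theta$.*

*Proof.* (1) For each $k$, the unrecorded signs lie in one coset. The product of the $w_{k,g}$ over each other coset is known, and $\theta_k$ gives the remaining one. Each $\sigma_j$ is a product of such coset products.

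(2) Flip both $\theta_k$ and $w_{k,0}$. This involution preserves the joint law of $(\theta,w)$. It leaves $v_S$ unchanged, since $w_{k,0}$ is recorded only on $\Delta_k$. It also maps the law of $w$ given $\theta$ to the law of $w$ given the flipped $\theta$, so both parameters give the same law of $v_S$. Finally, it reverses $\sigma_j$. ∎

**Lemma 3.** *Let $V\subseteq\mathcal G$ have $m$ elements, let $\mathcal C\subset[-1,1]^{\mathcal G}$ be finite and nonempty, and let $\kappa=\ln(2|\mathcal C|)$. Define*

$$X=\max\Big|\frac1n\sum_{g\in\mathcal G}\sum_{j\in V}\varepsilon_j\,c^g_j\,z_{j+g}\Big|,$$

*where the maximum is over $z\in[-1,1]^{\mathcal G}$ and all families $(c^g)_{g\in\mathcal G}$ in $\mathcal C$. Then $\mathbb EX\le16\,\kappa^{1/4}m^{5/8}n^{1/8}$.*

*Proof.* Assume $m\ge1$. Define $u^g\in\mathbb R^{\mathcal G}$ by $u^g_{j+g}=\varepsilon_jc^g_j$ for $j\in V$, with zeros elsewhere. Let $\bar u$ be the average of the $u^g$. By Cauchy–Schwarz, $X^2\le n\max_{(c^g)}\|\bar u\|^2$.

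*Subsampling.* Let $L=\lceil\sqrt{n/m}\,\rceil$, so that $\Lambda:=L^2m/n\in[1,4]$. Draw independent uniform shifts $g_1,\dots,g_L,h_1,\dots,h_L$. For fixed signs and a fixed family, each $\langle u^{g_a},u^{h_{a'}}\rangle$ has mean $\|\bar u\|^2$. Since $n/L^2\le m$,

$$\mathbb EX^2\le m\,\mathbb E\max_{(c^g)}\sum_{a,a'\le L}\langle u^{g_a},u^{h_{a'}}\rangle. \tag{8}$$

Fix the shifts. Form a multigraph on $V$ with one edge $e=\{j,j'\}$ for each $(a,a',j,j')$ satisfying $j+g_a=j'+h_{a'}$. The sum in (8) equals $\sum_e\varepsilon_j\varepsilon_{j'}t_e$, where $t_e=c_j^{g_a}c_{j'}^{h_{a'}}\in[-1,1]$. The vector $(t_e)$ takes at most $|\mathcal C|^{2L}$ values.

*Decomposition into forests.* Loops occur only when $g_a=h_{a'}$, and their expected number is $\Lambda\le4$. Order $V$ and assign every other edge to its larger endpoint. Number the edges assigned to each vertex, and let $F_r$ be the set of edges numbered $r$.

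Each $F_r$ is a forest, because the largest vertex of a cycle would be assigned two of its edges. The products $\varepsilon_j\varepsilon_{j'}$ along the edges of a forest are independent uniform signs. By the maximal inequality, $F_r$ contributes at most $2\sqrt{L\kappa|F_r|}$ to the expected maximum.

*Sizes of the forests.* The degree of $j$ is at most $d_j^++d_j^-$, where

$$d_j^\pm=\sum_{a,a'}\mathbf 1\{j\pm(g_a-h_{a'})\in V\}.$$

Any three of the differences $g_a-h_{a'}$ with distinct index pairs are independent and uniform, since three edges of a bipartite graph contain no cycle. Hence

$$\mathbb E(d_j^\pm)^3\le\Lambda^3+3\Lambda^2+\Lambda\le116,$$

and the third moment of the degree is at most $928$. Now $|F_r|$ is at most the number of vertices of degree at least $r$, so $\mathbb E|F_r|\le928\,m/r^3$.

Summing over $r$, and using Jensen's inequality and $L\le2\sqrt{n/m}$, gives

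$$\mathbb EX^2\le m\big(4+160\sqrt{L\kappa m}\big)\le256\,\kappa^{1/2}m^{5/4}n^{1/4}.\qquad∎$$

### B.2 Proof of Theorem 1 (overlap splitting reaches $q^*$)

We bound the expected error at pixel $0$, conditionally on $0\notin S$. By invariance, the same argument applies at every pixel.

*Reduction to one overlap.* We have

$$|\Gamma|=n\prod_{\ell\mid N,\ \ell\text{ prime}}(1-\ell^{-2})\ge\frac{6n}{\pi^2}\ge\frac n2.$$

Let $J=\#\{g\in\Gamma:-g\in S\}$, a binomial variable with mean $p|\Gamma|$. If $J\ge1$, then by (5) and convexity the error given $S$ is at most the average of $\mathcal E(O_g)$ over these $J$ shifts. If $J=0$, it is at most $1$. In both cases it is at most

$$\frac1{p|\Gamma|}\sum_{g\in\Gamma}\mathbf 1\{-g\in S\}\,\mathcal E(O_g)+\Big|1-\frac J{p|\Gamma|}\Big|.$$

Write $\phi(g)=\mathbb E[\mathcal E(O_g)\mid0\notin S,\ -g\in S]$. Taking expectations,

$$\mathcal R_p(\mu)\le\frac1{|\Gamma|}\sum_{g\in\Gamma}\phi(g)+\sqrt{\frac2{pn}}. \tag{9}$$

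*Coupling.* Fix $g\in\Gamma$, and call the cosets of $\langle g\rangle$ the $g$-lines. Each has $N$ pixels. Let $W$ be any set that contains $g$ and meets every $g$-line.

The conditioned mask can be realized as $S=(S'\setminus\{0\})\cup\{-g\}$, with $S'\sim\mathrm{Ber}(p)$. Then

$$O_g\supseteq\big(S'\cap(S'+g)\big)\setminus\{0,g\}.$$

On each $g$-line, choose $i\in W$ and apply Lemma 1 to $s_k=\mathbf 1\{i+kg\in S'\}$ for $0\le k<N$. Put $i+kg$ in $B$ when $\zeta_k=1$, and put $i$ in $B$ independently with probability $q^*$. The lines are treated independently, so $B\sim\mathrm{Ber}(q^*)$. Moreover $B\setminus(W\cup\{0\})\subseteq O_g$. Therefore

$$\phi(g)\le\mathbb E_{B\sim\mathrm{Ber}(q^*)}\,\mathcal E\big(B\setminus(W\cup\{0\})\big). \tag{10}$$

*Randomizing the removed pixels.* Now draw $W\sim\mathrm{Ber}(\eta)$. Choose $g$ uniformly from $W\cap\Gamma$, or from $\Gamma$ if this intersection is empty. By symmetry, $g$ is uniform on $\Gamma$.

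The set $\Gamma$ and the lines in all its directions make up at most $N^3$ sets, each with at least $N$ pixels. So $W$ meets all of them except with probability at most $N^3e^{-\eta N}=1/N$. On that event (10) applies, and otherwise $\phi(g)\le1$.

For independent $B$ and $W$, the set $B\setminus W$ is $\mathrm{Ber}((1-\eta)q^*)$. Hence

$$\frac1{|\Gamma|}\sum_{g\in\Gamma}\phi(g)\le\mathrm{mmse}_\mu\big((1-\eta)q^*\big)+\frac1N.$$

Together with (9), this proves the theorem. ∎

### B.3 Proof of Theorem 2 (no learner exceeds $q^*$)

We first show that a $\mathrm{Ber}(q)$ set almost never fits in an overlap of any typical mask. We then apply the parity construction to all typical masks at once.

*Empty runs.* Let $t=1-p$ and $\lambda=1-q^*(p)>1-q$. Equation (2) gives $\lambda^2=t\lambda+pt$, so $\lambda$ is an eigenvalue of

$$\Pi=\begin{pmatrix}t&\sqrt{pt}\\ \sqrt{pt}&0\end{pmatrix}.$$

Place independent Bernoulli$(p)$ variables on a cycle of even length $r$. The probability that no two neighbours both equal $1$ is $\operatorname{tr}\Pi^r\ge\lambda^r$. On a path with $r$ vertices it is at least as large.

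Fix an even integer $\ell$ with $\lambda^\ell>(1-q)^{\ell-1}$. Let $D$ be the product of the positive odd integers below $\ell$, and set

$$H=\{g\in\mathcal G:Dg=0\}.$$

Then $|H|\le D^2$, and $H=\{0\}$ if $N$ is a power of two or a prime larger than $\ell$. The order $r$ of any $g\notin H$ is even or at least $\ell$.

For such $g$, let $\tau_g=\min(r,\ell-1)$ and define

$$Z_g(B)=\frac1n\#\{i:\ \text{none of }i+g,\dots,i+\tau_gg\text{ lies in }B\}.$$

This statistic is invariant to shifts of $B$ and does not increase when $B$ grows. For $B\sim\mathrm{Ber}(q)$, its mean is $(1-q)^{\tau_g}$.

For the overlap $S\cap(S+g)$, the event counted at $i$ says that no two consecutive points of $i,i+g,\dots,i+\tau_gg$ both lie in $S$. These points form a path with $\ell$ vertices if $r\ge\ell$, and an even cycle of length $r$ otherwise. The mean is thus at least $\lambda^\ell$ or $\lambda^r$, respectively. There is therefore a constant $\gamma=\gamma(p,q)>0$ such that

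$$\mathbb E\,Z_g\big(S\cap(S+g)\big)\ge(1-q)^{\tau_g}+2\gamma\qquad\text{for all }g\notin H.$$

Call $S$ *typical* if $Z_g(S\cap(S+g))>(1-q)^{\tau_g}+\gamma$ for all $g\notin H$. Call $B$ *good* if $Z_g(B)\le(1-q)^{\tau_g}+\gamma$ for all $g\notin H$.

Changing one pixel of $S$ or $B$ changes these statistics by at most $2\ell/n$. So $S\sim\mathrm{Ber}(p)$ is typical and $B\sim\mathrm{Ber}(q)$ is good, each except with probability at most

$$\delta=n\exp\big(-\gamma^2n/(2\ell^2)\big).$$

If $S$ is typical and $B$ is good, then

$$B\subseteq(S+g)\cap(S+h)\quad\Longrightarrow\quad h-g\in H. \tag{11}$$

Indeed, if $h-g\notin H$, the inclusion would give $Z_{h-g}(B)\ge Z_{h-g}(S\cap(S+h-g))$, contradicting the two definitions.

*The distributions.* Let $\Delta_1,\dots,\Delta_K$ be the complements of all typical masks, and apply the parity construction with the subgroup $H$. Fix an injection $\iota$ from the finite set of possible records into $[0,1)$. Let $\mu_\theta$ be the law of the image

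$$x_j=\sigma_j\big(1-e^{-n}\iota(v_j)\big).$$

It is invariant and finitely supported. The pixel $x_j$ and the record $v_j$ determine each other, and $|x_j-\sigma_j|\le e^{-n}$.

*Supervised risk.* By (11), every good $B$ satisfies the hypothesis of Lemma 2(1). For each $\theta$, the pixels $x_B$ then determine $\sigma_0$, so $\mathcal E(B)\le e^{-2n}$. The law of $B\setminus\{0\}$ is that of $B$ conditioned on $0\notin B$. Hence

$$\mathrm{mmse}_{\mu_\theta}(q)\le e^{-2n}+\frac\delta{1-q}.$$

*Self-supervised risk.* Let $\theta$ be uniform and independent of $S$. If $S$ is typical and disjoint from $j+H$, then Lemma 2(2) applies with $\Delta_k=\mathcal G\setminus S$. Given such an $S$, the output $\hat x_j$ is independent of the uniform sign $\sigma_j$. Thus $\mathbb E(\hat x_j-\sigma_j)^2\ge1$, and the triangle inequality in $L^2$ gives $\mathbb E(\hat x_j-x_j)^2\ge(1-e^{-n})^2$. Summing over $j$,

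$$\mathbb E_\theta\,\mathcal R_p(\mu_\theta)\ge(1-e^{-n})^2\,\frac{t^{|H|}-\delta}t.$$

Some fixed $\theta$ attains at least this average, and it does not depend on the mask. For large $N$ the bound is at least $t^{D^2}/2$. If $H=\{0\}$, it is at least $1-2e^{-n}-\delta/t$. Choosing $c$ small enough completes the proof. ∎

Corollary 1 follows from Theorems 1 and 2, because $\mathrm{mmse}_\mu$ is non-increasing.

### B.4 Proof of Theorem 3 (the penalized loss)

Fix $B$ and $V$, and let

$$F(f)=\frac1n\mathbb E_x\big[\|f(x_B)\|^2-2\langle f(x_B),x\rangle\big].$$

This is the supervised loss up to a constant. Its minimizer is $f^*(x_B)=\mathbb E[x\mid x_B]$, which we set to zero on inputs of probability zero.

By invariance, we may replace $x$ by $T_gx$ and average over $g$. This shows that the first term of (7) differs from $F(f)$ by at most $2\,\mathrm{pen}(f)$. Consequently,

$$F(f)\le\mathcal L_{\rm PEN}(f)\le F(f)+4\,\mathrm{pen}(f)\qquad\text{for every }f.$$

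A minimizer $\hat f$ exists by compactness, and it satisfies

$$\frac1n\mathbb E_x\|\hat f(x_B)-f^*(x_B)\|^2=F(\hat f)-F(f^*)\le4\,\mathrm{pen}(f^*).$$

In each coordinate, the error of $\hat f$ equals the error of $f^*$ plus the mean squared distance between the two. Since $V$ is independent of $B$, the risk (3) of $f^*$ is $\mathrm{mmse}_\mu(q)$. Using $p\le1/2$,

$$\mathcal R_p(\mu)\le\mathrm{mmse}_\mu(q)+8\,\mathbb E\,\mathrm{pen}(f^*).$$

Given $B$, the function $f^*$ does not depend on $V$, and its range $\mathcal C$ has at most $2^{b|B|}$ elements. Symmetrizing over $V$, and then applying Lemma 3 and Jensen's inequality, gives

$$\mathbb E\,\mathrm{pen}(f^*)\le\frac{32}{\rho n}\,(1+bqn)^{1/4}(\rho n)^{5/8}n^{1/8}.$$

Since $bqn\ge1$ and $\rho\ge p/2$, this is at most $50\,(bq/p^{3/2})^{1/4}$. The theorem holds with $C=400$. ∎

### B.5 Proof of Proposition 1 (separation on binary images)

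Let $h_2$ be the binary entropy function. Set $d=\lfloor2p^2n\rfloor$ and $k=\lfloor nh_2(2p^2)\rfloor+1$.

Choose vectors $a_j\in\mathbb F_2^k$, for $j\in\mathcal G$, one at a time, so that none is a sum of at most $d$ earlier ones. This is the Gilbert–Varshamov construction, and it is possible because $\sum_{i\le d}\binom ni\le2^{nh_2(2p^2)}<2^k$. Any $d+1$ of these vectors are linearly independent. Let

$$x_j=(-1)^{\langle a_{j+g},\,\xi\rangle},$$

where $\xi\in\mathbb F_2^k$ and $g\in\mathcal G$ are independent and uniform. This distribution is invariant. Any $d+1$ pixels are independent uniform signs, and the entropy of $x$ is at most $k+\log_2n$ bits.

(1) Define $f_j(x_B,B)=\mathbb E[x_j\mid x_B]$ if $B\cup\{j\}$ lies in a translate of $S$. Set it to zero otherwise, and on inputs of probability zero. This definition commutes with shifts, and $f$ satisfies (5) for every splitting distribution.

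By bounded differences, with probability tending to $1$ we have $|S\cap(S+g)|\le d$ for all $g\ne0$. On this event, take $B\subseteq S$ and $j\notin S$. If a translate of $S$ contains $B\cup\{j\}$, then $|B|\le d$, so $\mathbb E[x_j\mid x_B]=0$. Thus $f_j(x_B,B)=0$ in every case.

(2) Let $\psi(q)$ be the entropy of $x_B$, averaged over $B\sim\mathrm{Ber}(q)$. By invariance, $\psi'(q)/n$ is the average conditional entropy of $x_0$ given $x_{B\setminus\{0\}}$. This is non-increasing in $q$, so

$$q\psi'(q)\le\psi(q)\le k+\log_2n.$$

The variance of a random sign is at most its entropy, because $4u(1-u)\le h_2(u)$. Hence

$$\mathrm{mmse}_\mu(q)\le\frac{k+\log_2n}{qn}=\frac{h_2(2p^2)+o(1)}q.$$

For $q=p^{1.9}$ and large $N$, this is $O(p^{0.1}\ln(1/p))$. The excess term in Theorem 3 is $Cp^{0.1}$. ∎

### B.6 Proof of Theorem 4 (column masks)

The sites are now the columns, indexed by $\mathbb Z_N$.

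(1) Repeat the proof of Theorem 1, with $\mathcal E(B)$ the average MMSE of the pixels in column $0$. Here $\Gamma$ is the set of generators of $\mathbb Z_N$, so $|\Gamma|\to\infty$, and the only line is $\mathbb Z_N$ itself. Take $\eta=|\Gamma|^{-1/2}$. Then $W$ meets $\Gamma$, and hence the line, except with probability at most $e^{-\sqrt{|\Gamma|}}$. We obtain

$$\mathcal R_p(\mu)\le\mathrm{mmse}_\mu\big((1-\eta)q^*\big)+(p|\Gamma|)^{-1/2}+e^{-\sqrt{|\Gamma|}}.$$

(2) We use the parity construction with $H=\{0\}$ and polynomially many small sets. Choose $\alpha,\beta$ with $(1-q)^2<\alpha<\beta<1-p$, and put

$$\ell=\Big\lceil\frac{6\ln N}{\ln(\beta/\alpha)}\Big\rceil,\qquad K=\lceil N^2\beta^{-\ell}\rceil.$$

Independently for each $k\le K$, let $\Delta_k$ consist of $\ell$ independent uniform sites, with repetitions allowed.

*Choice of the sets.* Let $B\sim\mathrm{Ber}(q)$ and $S\sim\mathrm{Ber}(p)$. By bounded differences, the following hold except with probability $e^{-\Omega(N)}$:

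$$|S^c|\ge\beta N,\qquad|B^c\cap(B^c+g)|\le\alpha N\quad\text{for all }g\ne0.$$

For such a $B$, two given translates of $\Delta_k$ both miss $B$ with probability at most $\alpha^\ell$. The hypothesis of Lemma 2(1) therefore fails with probability at most $KN^2\alpha^\ell\le2N^{-2}$.

For such an $S$ and any $j\notin S$, each $k$ satisfies $j\in\Delta_k\subseteq S^c$ with probability at least $\beta^\ell/N$. The hypothesis of Lemma 2(2) therefore fails for some missing column with probability at most $Ne^{-N}$.

By averaging, for large $N$ we can fix the sets $\Delta_k$ so that these two failure probabilities, over $B$ and $S$, sum to at most $3N^{-2}$.

*The images.* Each record has $R\le K\ell$ signs, which is polynomial in $N$. Choose $a$ so that $N^a\ge N^2(K\ell+2)$ for large $N$. For $M\ge N^a$, let column $j$ be

$$\big(\underbrace{\sigma_j,\dots,\sigma_j}_{M-R-2},\ -\sigma_j,\ v_j,\ -\sigma_j\big).$$

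Shift the whole image vertically by an independent uniform amount, and call the resulting law $\mu_\theta$. It is invariant to shifts in both directions.

In each column, the initial block is the unique maximal constant cyclic run longer than $M/2$. An observed column therefore reveals both the vertical shift and its record. The hypothesis of Lemma 2(1) forces $B\ne\emptyset$, so when it holds, the observed columns and $\theta$ determine the image. Thus

$$\mathrm{mmse}_{\mu_\theta}(q)\le\frac{3N^{-2}}{1-q}.$$

At least a fraction $1-N^{-2}$ of column $j$ consists of the block of copies of $\sigma_j$. The vertical shift is independent of $(\theta,w)$, so Lemma 2(2) still applies after conditioning on it. This gives

$$\mathbb E_\theta\,\mathcal R_p(\mu_\theta)\ge(1-N^{-2})\Big(1-\frac{3N^{-2}}{1-p}\Big).$$

For large $N$, some fixed $\theta$ therefore satisfies both claimed bounds. ∎
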